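\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\HC}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\emd}{\tilde{\mathfrak{D}}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\DeclareMathOperator{\Var}{Var}

\title{Instance-Wise Lower Bounds for Progressive Codec Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
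The Progressive Sampling with Pruning (PSP) algorithm of Sanford, Cousins and Upfal stops once it has certified an $\epsilon$-optimal codec in a finite family $\HC$. We ask how much data any other method could save. On each distribution, we compare with the fastest procedure that is correct on all distributions, charging it at least $\epsilon^{-2}$ samples. For unconstrained selection with bounded losses, constant confidence, large $L=\ln\abs{\HC}$, and $\epsilon\le L^{-1/2}$, we determine the best attainable competitive ratio up to constant factors. It is $\sqrt L\,2^{\sqrt{\log_2L}}$ for PSP with doubling batches, $\sqrt L\log L$ for PSP with arbitrary batch sizes, and $\sqrt L$ for arbitrary procedures. The main tool is a lower bound that holds on every distribution: if $m$ samples suffice for a certificate, then on $4m\sqrt L$ samples the best empirical loss underestimates the best true loss by at most $\epsilon+1/\sqrt m$ in expectation.
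\end{abstract}

\section{Introduction}

A service that streams audio must choose one encoder from many, and it would like to justify the choice with few test clips. \citet{sanford} treat this as a learning problem. Their \emph{Progressive Sampling with Pruning} (PSP) algorithm reads batches of doubling size, computes uniform confidence intervals, discards codecs that are shown to be suboptimal, and stops when it can certify that a codec is $\epsilon$-optimal. They measure its data use against the sample size at which their own intervals become tight. This leaves open how much a different kind of certificate could save.

Worst-case analysis does not answer the question. With $L=\ln\abs{\HC}$, order $L/\epsilon^2$ samples are necessary, and a union bound attains this. Progressive sampling is meant to stop early on easy data, so we make the comparison \emph{one distribution at a time}. The competitor may be designed for the distribution at hand, and may even have the right answer built in, but its certificates must be correct on every distribution. It need not use confidence intervals. It might count collisions in the sample, for example, and stop long before the empirical losses are accurate.

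We show that such a competitor has a limited advantage. Draw $M$ samples, note which codec has the best empirical loss, and average the empirical distribution over all samples with the same winner. Under the resulting distribution, the winner really is as good as it appeared to be on average. We prove that this random distribution cannot be told apart from the true one with fewer than about $M/\sqrt L$ samples. A procedure that stops sooner therefore implies that there is little selection bias at sample size $M$.

We then ask whether PSP reaches this limit. It does not, because it prunes only once per batch. When the codecs are spread over many scales, each round of pruning must wait for the previous one, and the batches keep doubling in the meantime.

Our results are for losses in $[0,1]$ and constant confidence, and the competitor is charged at least $\epsilon^{-2}$ samples. They are as follows.
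\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We give a lower bound on the cost of unconstrained selection that holds for \emph{every finite family and every distribution} (Theorem~\ref{thm:instance}).
\item We show that the best competitive ratio for unconstrained selection is $\Theta(\sqrt L+\epsilon L)$ (Theorem~\ref{thm:optimal}).
\item For large families and $\epsilon\le L^{-1/2}$, we show that the best ratio of unconstrained PSP is $\Theta(\sqrt L\,2^{\sqrt{\log_2L}})$ with doubling batches, and $\Theta(\sqrt L\log L)$ over all batch schedules (Theorem~\ref{thm:psp}).
\item We extend the lower bound to certifying that no codec meets a convex constraint. For \emph{finding} a codec that meets one linear constraint, every procedure has ratio $\Omega(L)$ (Theorem~\ref{thm:constraints}).
\end{enumerate}

\section{Background}

We first define the problem, and then state the earlier results that we use or extend. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use the inequalities of Hoeffding, McDiarmid, Efron--Stein, Pinsker and Fano, and the basic properties of relative entropy; see \citet{blm} and \citet{cover}.

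\subsection{Certified Codec Selection}

Let $\HC$ be a family of $N\ge4$ codecs, and put $L\doteq\ln N$. A sample $x$ is a vector in $[0,1]^{\HC}$, whose coordinate $h(x)$ is the loss of codec $h$ on one clip. Samples are i.i.d.\ from a distribution $\D$, and their coordinates may be arbitrarily dependent. We write $\mu(h)$ for the true mean and $\hat\mu_m(h)$ for the mean over $m$ samples, and extend both linearly. Fix a minimizer $h^*$ of $\mu$, and put
\[
\mu^*\doteq\mu(h^*),\qquad \Delta(h)\doteq\mu(h)-\mu^*\enspace.
\]
A codec is \emph{$\epsilon$-optimal} if $\Delta(h)\le\epsilon$. Throughout, $0<\epsilon\le1/16$ and $\delta=1/10$.

\begin{definition}[Validity, Cost, and Competitive Ratio]\label{def:ratio}
A procedure reads samples in order, may use randomness, and may stop and return a codec. It is \emph{valid} if, for every $\D$, the probability that it returns a codec that is not $\epsilon$-optimal is at most $\delta$. The \emph{cost} $T(\A,\D)$ of a procedure $\A$ is the least $m$, possibly infinite, such that $\A$ returns a codec within $m$ samples from $\D$ with probability at least $3/4$. The \emph{benchmark} and the \emph{competitive ratio} are
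\[
B(\D)\doteq\max\Big\{\lceil\epsilon^{-2}\rceil,\ \min_{\A\text{ valid}}T(\A,\D)\Big\},
\qquad
\rho(\A)\doteq\sup_{\D}\frac{T(\A,\D)}{B(\D)}\enspace.
\]
\end{definition}

The floor $\epsilon^{-2}$ sets aside a familiar weakness of bounds that ignore variances. When all codecs have the same constant loss, PSP needs order $\epsilon^{-2}$ samples, although $O(1/\epsilon)$ suffice. We are interested in the dependence on the family. By Hoeffding's inequality and a union bound, $B(\D)\le CL/\epsilon^2$ for all $\D$.

\subsection{The Empirical Maximum Discrepancy}

For a sample $\bm x$ of even size $m$, the \emph{empirical maximum discrepancy} (EMD) of a family $\HC'$ is
\[
\emd(\HC',\bm x)\doteq\max_{h\in\HC'}\frac1m\sum_{k=1}^m(-1)^kh(x_k)\enspace.
\]
PSP rests on the following bound of \citet{bbl}, which we give in the form used by \citet[Theorem~2.1]{sanford}.

\begin{theorem}[EMD Confidence Intervals]\label{thm:emd}
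For fixed nonempty $\HC'\subseteq\HC$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\max_{h\in\HC'}\abs{\hat\mu_m(h)-\mu(h)}\le2\emd(\HC',\bm x)+3\sqrt{\frac{\ln(2/\beta)}{2m}}\enspace.
\]
\end{theorem}

Progressive sampling with data-dependent bounds goes back to \citet{elomaa}. Shrinking the family and recomputing the bound is the iterative localization of \citet{kp}, who perform every iteration on the same sample.

\subsection{Testing and Verification}

Checking an answer can take less data than finding it. The standard example is identity testing, studied by \citet{paninski} for the uniform distribution. The general bound below follows from \citet{valiant}.

\begin{theorem}[Identity Testing]\label{thm:identity}
For every distribution $p$ on $k$ points and every $\alpha\in(0,1]$, there is a test on at most $C\sqrt k/\alpha^2$ samples that accepts $p$ with probability at least $9/10$, and accepts each $q$ with $\|q-p\|_1>\alpha$ with probability at most $1/10$.
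\end{theorem}

\citet{grsy} brought this saving to learning through \emph{PAC verification}, in which an untrusted prover helps to certify a hypothesis. \citet{mutreja} show that verification requires $\Omega(\sqrt d/\epsilon^2)$ samples for VC dimension $d$, and that the dependence on $d$ is attained by unions of intervals. Their lower bound concerns the worst distribution. Ours applies to each distribution, which is what the analysis of a stopping rule requires. The usual instance-wise bounds for best-arm identification \citep{garivier} use one alternative distribution at a time. They are sharp as $\delta\to0$, but at constant confidence, with all losses observed, they miss the cost of a large family.

The closest argument to ours is that of \citet{muller}. They show that $m$ samples give no informative distribution-free lower bound on the optimal risk when the family can interpolate far more than $m^2$ points. Their alternative distribution is the empirical distribution of $M\gg m^2$ samples, which the birthday bound makes undetectable. We replace $m^2$ by $m\sqrt L$. This matters here: when $m\ge\epsilon^{-2}\ge L$, we have $m^2\ge L/\epsilon^2$, and at that sample size a union bound already controls the selection bias.

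\section{A Lower Bound for Every Data Distribution}

We begin with the construction of the alternative distributions. Below, $H$ denotes entropy and $I$ mutual information. The use of the chain rule is in the spirit of information-theoretic proofs of finite de Finetti theorems \citep{berta}.

\begin{lemma}[Conditional Resampling]\label{lem:resample}
Let $\bm x\sim\D^M$, and let $J$ be a function of $\bm x$ with finitely many values. For each value $j$ of positive probability, define
\[
\D_j\doteq\frac1M\sum_{k=1}^M\mathrm{Law}(x_k\mid J=j)\enspace.
\]
Given $J$, draw $y_1,\dots,y_m$ i.i.d.\ from $\D_J$. Then
\[
I(J;y_1,\dots,y_m)\le\frac{mH(J)}{M}
\qquad\text{and}\qquad
\KL{\mathrm{Law}(y_1,\dots,y_m)}{\D^m}\le\frac{m(m-1)H(J)}{2M^2}\enspace.
\]
In particular, $\mathrm{Law}(y_1,\dots,y_m)$ is within total variation distance $m\sqrt{H(J)}/(2M)$ of $\D^m$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $J$, and let $\pi'$ be any distribution on its support. The measure $\nu=\sum_j\pi'_j\,\mathrm{Law}(\bm x\mid J=j)$ has density $\pi'_J/\pi_J$ with respect to $\D^M$, so $\KL{\nu}{\D^M}=\KL{\pi'}{\pi}$. Relative entropy to a product measure is at least the sum of the relative entropies of the marginals. The average marginal of $\nu$ is $\sum_j\pi'_j\D_j$, so convexity gives
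\begin{equation}\label{eq:contract}
\KL{\textstyle\sum_j\pi'_j\D_j}{\D}\le\frac1M\KL{\pi'}{\pi}\enspace.
\end{equation}
We use this twice. Taking $\pi'$ to be a point mass and averaging gives $\E\,\KL{\D_J}{\D}\le H(J)/M$. Hence, for every $t$,
\[
I(J;y_1,\dots,y_t)\le\E\,\KL{\D_J^t}{\D^t}\le tH(J)/M\enspace.
\]
Next take $\pi'$ to be the posterior law of $J$ given $y_1,\dots,y_t$. Then $\sum_j\pi'_j\D_j$ is the conditional law of $y_{t+1}$, and averaging \eqref{eq:contract} gives
\[
\E\,\KL{\mathrm{Law}(y_{t+1}\mid y_1,\dots,y_t)}{\D}\le\frac{I(J;y_1,\dots,y_t)}{M}\le\frac{tH(J)}{M^2}\enspace.
\]
Sum over $t=0,\dots,m-1$ by the chain rule. The last claim is Pinsker's inequality.
\end{proof}

We measure the difficulty of a distribution by its \emph{selection bias} and its \emph{relative deviation},
\[
\omega_m\doteq\mu^*-\E\min_{h\in\HC}\hat\mu_m(h),
\qquad
R_m\doteq\max_{h\in\HC}\frac{\abs{(\hat\mu_m-\mu)(h-h^*)}}{\Delta(h)+\epsilon}\enspace.
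\]

\begin{theorem}[Instance-Wise Lower Bound]\label{thm:instance}
The following hold for every distribution $\D$.
\begin{enumerate}
\item\label{part:bias} If some valid procedure has cost at most $m\ge1$ on $\D$, then $\omega_M\le\epsilon+1/\sqrt m$ for every $M\ge4m\sqrt L$.
\item\label{part:relative} Let $M(\D)\doteq\lceil4B(\D)\sqrt L+L/\epsilon\rceil$. Then $\E R_m\le55\sqrt{M(\D)/m}$ for every $m\ge M(\D)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:instance}. Part~\ref{part:bias} is a lower bound in contrapositive form: if $\omega_M>2\epsilon$, then $B(\D)>M/(4\sqrt L)$. For the $2^d$ labelings of $d$ equally likely points with random labels, $\omega_M$ has order $\sqrt{d/M}$ once $M\ge d$, and we recover the worst-case order $\sqrt d/\epsilon^2$. Part~\ref{part:relative} says that a fast certificate of any kind forces localized uniform convergence. This is the form we use to analyze algorithms.

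Each $\D_j$ is a reweighting of $\D$, and the proof works on any sample space. The theorem therefore also covers procedures that see the clips themselves and know the codecs.

\section{Codec Selection Algorithms}

We first find the best competitive ratio of any procedure. We then find that of PSP, and finally consider constraints.

\subsection{Progressive Sampling with a Gap Test}

The empirical minimum gives a lower confidence bound on $\mu^*$, and a second batch gives an upper confidence bound on the loss of the minimizer. Neither needs a union bound over $\HC$. This way of bounding an optimality gap is standard in stochastic programming \citep{mak,bayraksan}; our contribution is its comparison with the benchmark.

\begin{algorithm}[ht]
\caption{\textsc{GapTest}$(\HC,\epsilon,\delta)$}
\begin{algorithmic}[1]
\For{$i=1,2,\dots$}
\State Draw two fresh batches of size $m_i=2^i\lceil\epsilon^{-2}\rceil$, with empirical means $\hat\mu'$ and $\hat\mu''$
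\State Choose $\hat h$ minimizing $\hat\mu'$, and set $\tau_i\gets\sqrt{\ln(i(i+1)/\delta)/m_i}$
\If{$\hat\mu''(\hat h)-\hat\mu'(\hat h)+\tau_i\le\epsilon$} \Return $\hat h$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[The Optimal Competitive Ratio]\label{thm:optimal}
For all $N\ge4$ and $\epsilon\le1/16$, the following hold.
\begin{enumerate}
\item\label{part:gap} \textsc{GapTest} is valid and has competitive ratio at most $C(\sqrt L+\epsilon L)$.
\item\label{part:all} Every valid procedure has competitive ratio at least $c(\sqrt L+\epsilon L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove part~\ref{part:gap} here. Part~\ref{part:all} uses two standard examples, given in Appendix~\ref{app:all}. Since $\hat\mu'(\hat h)\le\hat\mu'(h^*)$,
\[
\Delta(\hat h)-\big(\hat\mu''(\hat h)-\hat\mu'(\hat h)\big)\le(\mu-\hat\mu'')(\hat h)+(\hat\mu'-\mu)(h^*)\enspace.
\]
Apply Hoeffding's lemma to the second batch given the first, and then to the first. The right side has moment generating function at most $s\mapsto e^{s^2/(4m_i)}$, so it exceeds $\tau_i$ with probability at most $\delta/(i(i+1))$. Summing over $i$ proves validity.

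Let $R'$ and $R''$ be the relative deviations of the two batches. Suppose $m_i\ge CM(\D)$ with $C$ large. By Theorem~\ref{thm:instance} and Markov's inequality, with probability at least $3/4$,
\[
R'+R''\le1/8\qquad\text{and}\qquad\abs{(\hat\mu''-\hat\mu')(h^*)}\le\epsilon/4\enspace.
\]
On this event $\Delta(\hat h)\le(\mu-\hat\mu')(\hat h-h^*)\le(\Delta(\hat h)+\epsilon)/8$, so $\Delta(\hat h)\le\epsilon$. It follows that $(\hat\mu''-\hat\mu')(\hat h)\le2\epsilon/8+\epsilon/4=\epsilon/2$. Also $\tau_i\le\epsilon/2$ for $i\ge5$, so the procedure stops. Its cost is thus at most $CM(\D)\le C(\sqrt L+\epsilon L)B(\D)$.
\end{proof}

\subsection{Progressive Sampling with Pruning}

Algorithm~\ref{alg:psp} is PSP for one criterion and no constraints. We allow any fixed \emph{schedule} of even batch sizes $m_1,\dots,m_n$. \citet{sanford} use \emph{doubling} schedules, in which $m_i=2^{i-1}m_1$. A run that exhausts its batches or its codecs has certified nothing, and counts as not returning. We compute the EMD over the surviving codecs, as the text of their paper describes. Their pseudocode writes the whole family at that step, and our lower bounds hold for that reading too.

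\begin{algorithm}[ht]
\caption{PSP$(\HC,\epsilon,\delta,m_1,\dots,m_n)$, after \citet{sanford}}\label{alg:psp}
\begin{algorithmic}[1]
\State $\HC_1\gets\HC$, and $(a_h,b_h)\gets(0,1)$ for all $h$
\For{$i=1,\dots,n$}
\State Draw a fresh batch $S_i$ of size $m_i$, with empirical means $\hat\mu$
\State $\eta_i\gets3\sqrt{\ln(2n/\delta)/(2m_i)}$ and $r_i\gets2\emd(\HC_i,S_i)+\eta_i$
\State $a_h\gets\max\{a_h,\hat\mu(h)-r_i\}$ and $b_h\gets\min\{b_h,\hat\mu(h)+r_i\}$ for $h\in\HC_i$
\State Choose $\hat h\in\HC_i$ minimizing $b_h$
\State $\HC_{i+1}\gets\{h\in\HC_i:a_h\le b_{\hat h}\}$ \Comment{Prune}
\If{$\abs{\HC_{i+1}}=1$ or $b_{\hat h}\le\min_{h\in\HC_i}a_h+\epsilon$} \Return $\hat h$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{repeated} schedule uses each size of a doubling schedule $1+\lceil\log_2L\rceil$ times in a row. Call a schedule \emph{regular} if
\[
m_1\le2\lceil\epsilon^{-2}\rceil,\qquad m_n\ge L^2/\epsilon^2,\qquad\ln(2n/\delta)\le\sqrt L\enspace.
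\]
For large $N$, there are regular schedules of both kinds: starting at $m_1=2\lceil\epsilon^{-2}\rceil$, it suffices to take $n=O(\log^2L)$.

\begin{theorem}[The Competitive Ratio of PSP]\label{thm:psp}
There is an absolute constant $N_0$ such that the following hold for $N\ge N_0$ and $\epsilon\le L^{-1/2}$.
\begin{enumerate}
\item\label{part:doubling} Every doubling schedule has $\rho(\mathrm{PSP})\ge c\sqrt L\,2^{\sqrt{\log_2L}}$. Every regular doubling schedule has $\rho(\mathrm{PSP})\le C\sqrt L\,2^{\sqrt{\log_2L}}$.
\item\label{part:schedule} Every schedule has $\rho(\mathrm{PSP})\ge c\sqrt L\log L$. Every regular repeated schedule has $\rho(\mathrm{PSP})\le C\sqrt L\log L$.
\end{enumerate}
Both lower bounds hold on a single distribution, which depends only on $N$ and $\epsilon$.
\end{theorem}

The proof is in Appendices~\ref{app:psp-upper} and~\ref{app:psp-lower}. Part~\ref{part:doubling} gives the largest possible saving over the original algorithm. Part~\ref{part:schedule} shows that a slower schedule recovers some of it, but that no schedule matches \textsc{GapTest}.

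The unusual factor arises as follows. In the hard example, the benchmark has order $\epsilon^{-2}$, and pruning becomes effective at a batch size $m_c$ of order $\sqrt L/\epsilon^2$. The intervals are then too wide by a factor of order $L^{1/4}$. A batch of size $m$ narrows them by a factor of order $\sqrt{m/m_c}$, so $k$ doublings narrow them by about $2^{k^2/4}$. Hence about $\sqrt{\log_2L}$ further doublings are needed.

\subsection{Selection under Constraints}

\citet{sanford} also give each codec a vector of criteria in $[0,1]^k$, and call for its mean to lie in a constraint set $\mathcal W$. We call such a codec \emph{feasible}. Their liberal selection rules codecs out, while their conservative selection confirms that a codec is feasible. These two tasks behave differently.

\begin{theorem}[Convex Constraints]\label{thm:constraints}
Let $\mathcal W\subseteq\R^k$ be closed and convex.
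\begin{enumerate}
\item\label{part:refute} Suppose a test on $m$ samples reports that no codec is feasible with probability at most $1/2$ whenever some codec is feasible, and with probability at least $1-\beta$ under $\D$. Then, on $M$ samples from $\D$,
\[
\Prob(\text{the empirical criteria of some codec lie in }\mathcal W)\le2\beta+\frac{m\sqrt{\ln(N+1)}}{M}\enspace.
\]
\item\label{part:find} Suppose each codec has a loss and a second criterion, whose mean must be at most $1/2$. In Definition~\ref{def:ratio}, count a returned codec as correct if it is feasible and within $\epsilon$ of the best feasible loss. Then every valid procedure has competitive ratio at least $cL$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~\ref{part:refute}, let $J$ be the first codec whose empirical criteria lie in $\mathcal W$, with $J=\bot$ if there is none. For $j\ne\bot$, the mean criteria of $j$ under $\D_j$ are an average of points of $\mathcal W$, so $j$ is feasible under $\D_j$. On the resampled data of Lemma~\ref{lem:resample}, the test therefore withholds its report with probability at least $\Prob(J\ne\bot)/2$. By the lemma, it does so with probability at most $\beta+m\sqrt{\ln(N+1)}/(2M)$.

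For part~\ref{part:find}, define $\D_v$ for $v\in\HC$ as follows. All losses are zero. The second criteria are independent Bernoulli variables, with mean $1/2-\epsilon$ for $v$ and $1/2+\epsilon$ for the other codecs. Draw $\lceil C/\epsilon^2\rceil$ samples, and return $v$ if all its losses are zero and its second criterion averages at most $(1-\epsilon)/2$. By Hoeffding's inequality, this is valid and shows that $B(\D_v)\le C/\epsilon^2$. A valid procedure with cost at most $m$ on every $\D_v$ identifies $v$ with probability at least $3/4-\delta=13/20$. Since $\KL{\D_v}{\D_{v'}}\le24\epsilon^2$, Fano's inequality gives $13L/20\le24m\epsilon^2+\ln2$. Thus $m\ge cL/\epsilon^2$.
\end{proof}

\section{Discussion and Open Questions}

For unconstrained selection with $\epsilon\le L^{-1/2}$, a certificate tailored to the data can save a factor of order $\sqrt L$ over the best general procedure, and no more, once it is charged $\epsilon^{-2}$ samples. PSP loses a further factor by spending a fresh batch on each step of localization. These statements concern large families, and our constants are too large to rank algorithms on a dozen codecs. We also count only samples. Pruning reduces the number of encodings as well, and \textsc{GapTest} does not.

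Several questions remain. We do not know the exact ratio of PSP for all $\epsilon>L^{-1/2}$, or the dependence of any of the ratios on $\delta$. It would be useful to remove the floor $\epsilon^{-2}$ from the benchmark by using variance-sensitive intervals. Finally, our bounds compare algorithms with $B(\D)$ without computing it. A formula for $B(\D)$ up to constant factors would identify the codec families on which a tailored certificate is worth building.

\appendix

\section{Proofs}

\subsection{The Instance-Wise Lower Bound}\label{app:instance}

\begin{proof}[Proof of Theorem~\ref{thm:instance}, part~\ref{part:bias}]
Let $J$ minimize $\hat\mu_M$, with ties broken in a fixed order, so that $H(J)\le L$. Write $\mu_j$ for means under the distribution $\D_j$ of Lemma~\ref{lem:resample}. Then
\[
\mu_j(h)=\E[\hat\mu_M(h)\mid J=j]\enspace.
\]
Run the procedure on $y_1,\dots,y_m$. Let $\hat h$ be the codec it returns, or a fixed codec if it has not returned. By the lemma, the law of the data is within total variation distance $1/8$ of $\D^m$. The procedure is also valid under each $\D_j$. Hence, with probability at least $3/4-1/8-1/10>1/2$,
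\begin{equation}\label{eq:correct}
\mu_J(\hat h)\le\mu_J(J)+\epsilon\enspace.
\end{equation}
We show that $\mu_J(J)$ is close to $\mu^*-\omega_M$, and that $\mu_J(\hat h)$ is close to $\mu(\hat h)$.

First, $\mu_J(J)=\E[\min_h\hat\mu_M(h)\mid J]$. The minimum has mean $\mu^*-\omega_M$, and changes by at most $1/M$ when one sample changes. By the Efron--Stein inequality, $W\doteq\mu_J(J)-\mu^*+\omega_M$ satisfies
\[
\E W^2\le\frac1{4M}\le\frac1{16m}\enspace.
\]

Second, let $Z\doteq\mu_J(\hat h)-\mu(\hat h)$. We bound it through mutual information, as in \citet{russo}. For fixed $h$, put $X=\hat\mu_M(h)-\mu(h)$, and let $g$ be an independent standard Gaussian. Jensen's inequality and Hoeffding's lemma give
\[
\E e^{M(\mu_J(h)-\mu(h))^2}\le\E e^{MX^2}=\E e^{\sqrt{2M}gX}\le\E e^{g^2/4}=\sqrt2\enspace.
\]
Apply the variational formula for relative entropy to the joint law of $(J,\hat h)$ and the product of its marginals. It gives $M\,\E Z^2\le I(J;\hat h)+\ln\sqrt2$. By data processing and Lemma~\ref{lem:resample}, $I(J;\hat h)\le mL/M$, so
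\[
\E Z^2\le\frac{mL}{M^2}+\frac1{2M}\le\frac3{16m}\enspace.
\]

Since $\mu(\hat h)\ge\mu^*$, inequality \eqref{eq:correct} implies $\omega_M-\epsilon\le W-Z$. This holds with probability at least $1/2$, so
\[
\omega_M-\epsilon\le\sqrt{2\,\E(W-Z)^2}\le\frac{\sqrt2\,(1+\sqrt3)}{4\sqrt m}\le\frac1{\sqrt m}\enspace.\qedhere
\]
\end{proof}

Part~\ref{part:bias} controls deviations in one direction. For part~\ref{part:relative}, we need both directions, and we need decay as the sample grows. We obtain these from Lindeberg's replacement method applied to the soft maximum, a device used by \citet{chatterjee} and, with interpolation, by \citet{cck}.

\begin{lemma}[Changing the Sample Size]\label{lem:rescale}
Let $\mathcal F$ consist of at most $N$ functions into $[-1,1]$, including the zero function. Put $w=\E\max_{f\in\mathcal F}(\mu-\hat\mu_M)(f)$. For every $m\ge M$,
\[
\E\max_{f\in\mathcal F}\abs{(\hat\mu_m-\mu)(f)}\le4e\sqrt{\frac Mm}\left(w+\frac{2L}M\right)\enspace.
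\]
\end{lemma}

\begin{proof}
Let $\Phi(z)=\ln\sum_fe^{z_f}$, so that $\max_fz_f\le\Phi(z)\le\max_fz_f+L$. Its gradient $p=\nabla\Phi(z)$ is a probability vector, and its second derivative in direction $v$ is the variance $\Var_p(v)$. Suppose $\|v\|_\infty\le1/2$. Along the segment from $z$ to $z+v$, each coordinate of the gradient stays within a factor $e$ of its initial value. So does the variance, because $\Var_p(v)=\min_s\sum_fp_f(v_f-s)^2$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\frac1{2e}\Var_p(v)\le\Phi(z+v)-\Phi(z)-\langle p,v\rangle\le\frac e2\Var_p(v)\enspace.
\end{equation}

For $k\le m$, let $\xi_k=(\mu(f)-f(x_k))_{f\in\mathcal F}$. These vectors are centered, and $\|\xi_k\|_\infty\le2$. Let $\chi_k$ be independent Bernoulli variables of mean $M/m$, independent of the sample, and put $\alpha=e^{-1}\sqrt{M/m}$. By \eqref{eq:taylor}, for every $z$ and either choice of sign,
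\[
\E\Phi(z\pm\alpha\xi_k/4)-\Phi(z)\le\frac{M}{2em}\E\Var_p(\xi_k/4)\le\E\Phi(z+\chi_k\xi_k/4)-\Phi(z)\enspace.
\]
Replacing the summands one at a time yields
\[
\alpha\,\E\max_f\Big(\pm\sum_{k=1}^m\xi_{k,f}\Big)\le\E\max_f\sum_{k=1}^m\chi_k\xi_{k,f}+4L\enspace.
\]
The function $\psi(t)=\E\max_f\sum_{k\le t}\xi_{k,f}$ is subadditive, and it is nondecreasing by Jensen's inequality. Thus $\psi(t)\le(t/M+1)\psi(M)$. The expectation on the right is therefore $\E\psi(\sum_k\chi_k)\le2\psi(M)=2Mw$. Divide by $\alpha m$ and add the bounds for the two signs. Both maxima are nonnegative, since $0\in\mathcal F$, so their sum bounds the maximum absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}, part~\ref{part:relative}]
Write $M=M(\D)$. Part~\ref{part:bias}, applied with $B(\D)$ in place of $m$, gives $\omega_M\le2\epsilon$. Define
\[
f_h\doteq\frac{\epsilon\,(h-h^*)}{\Delta(h)+\epsilon},\qquad Y\doteq\hat\mu_M(h^*)-\min_h\hat\mu_M(h)\enspace.
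\]
Then $Y\ge0$ and $\E Y=\omega_M$. For every $h$, we have $(\mu-\hat\mu_M)(h-h^*)\le\Delta(h)+Y$, and hence $(\mu-\hat\mu_M)(f_h)\le\epsilon+Y$. Lemma~\ref{lem:rescale} applies to the functions $f_h$, with $w\le3\epsilon$ and $L/M\le\epsilon$. It gives $\epsilon\,\E R_m\le20e\,\epsilon\sqrt{M/m}$, and $20e<55$.
\end{proof}

\subsection{The Lower Bound for All Procedures}\label{app:all}

We first turn an identity test into a procedure that is valid on all of $[0,1]^{\HC}$.

\begin{lemma}[Certificates from Identity Tests]\label{lem:certify}
Suppose $\D$ is supported on $k$ vectors, and let $\alpha\in(0,1]$. Suppose a codec $h_0$ is $(\epsilon/2)$-optimal under every distribution on these vectors within $\ell_1$ distance $\alpha$ of $\D$. Then $B(\D)\le C(\sqrt k/\alpha^2+\epsilon^{-2})$.
\end{lemma}

\begin{proof}
Draw enough samples for the test of Theorem~\ref{thm:identity}, and at least $6/\epsilon$. Return $h_0$ if all of them lie in the support of $\D$ and the test accepts. Otherwise never return. Under $\D$, the procedure returns with probability at least $9/10$.

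Now let $\D'$ be any distribution. If it puts mass more than $\epsilon/2$ outside the support of $\D$, the procedure returns with probability at most $e^{-3}<\delta$. Otherwise, let $\D''$ be $\D'$ conditioned on that support. If $\|\D''-\D\|_1\le\alpha$, then $h_0$ is $\epsilon$-optimal under $\D'$. If not, then given that all samples lie in the support, they are i.i.d.\ from $\D''$, and the test accepts with probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, part~\ref{part:all}]
We use two collections of distributions $\D_v$. For each, let $m=\max_vT(\A,\D_v)$, which we may assume is finite. Then $\A$ finds an $\epsilon$-optimal codec from $m$ samples with probability at least $13/20$ under every $\D_v$.

\emph{The term $\sqrt L$.} Put $d=\lfloor\log_2N\rfloor$ and $\gamma=8\epsilon\le1/2$. For $v\in\{\pm1\}^d$, draw a cell $\kappa$ uniformly from $\{1,\dots,d\}$, and a sign $\sigma$ that equals $v_\kappa$ with probability $(1+\gamma)/2$. The codecs are $h_s=\bm1\{\sigma\ne s_\kappa\}$ for $s\in\{\pm1\}^d$, with duplicates added to reach $N$. Lemma~\ref{lem:certify}, with $h_0=h_v$ and $\alpha=\epsilon/2$, gives $B(\D_v)\le C\sqrt d/\epsilon^2$.

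The gap $\Delta(h_s)$ is $\gamma$ times the fraction of coordinates in which $s$ and $v$ differ. So $\A$ yields an estimate of $v$ whose expected fraction of wrong coordinates is at most $\frac{13}{20}\cdot\frac18+\frac7{20}<\frac7{16}$. If $v$ and $v'$ differ in one coordinate, then
\[
\KL{\D_v}{\D_{v'}}=\frac\gamma d\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}d\enspace.
\]
For uniform $v$, Pinsker's inequality shows that each coordinate is wrong with probability at least $\frac12\big(1-\sqrt{3m\gamma^2/(2d)}\big)$. Hence $m\ge d/(96\gamma^2)$, and $\rho(\A)\ge c\sqrt L$.

\emph{The term $\epsilon L$.} For $v\in\HC$, let $v$ have loss zero, and let the other losses be independent Bernoulli variables of mean $2\epsilon$. It is valid to return $v$ if its first $\lceil3/\epsilon\rceil$ losses vanish, so $B(\D_v)=\lceil\epsilon^{-2}\rceil$. Only $v$ is $\epsilon$-optimal. For uniform $v$, the posterior after $m$ samples is uniform on the codecs whose losses have all been zero. Their number is distributed as $1+\mathrm{Bin}(N-1,p)$, where $p=(1-2\epsilon)^m\ge e^{-4\epsilon m}$. Thus
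\[
\frac{13}{20}\le\E\frac1{1+\mathrm{Bin}(N-1,p)}\le\frac1{Np}\enspace.
\]
This gives $m\ge\ln(N/2)/(4\epsilon)\ge L/(8\epsilon)$, and $\rho(\A)\ge c\epsilon L$.
\end{proof}

\subsection{Upper Bounds for PSP}\label{app:psp-upper}

For the analysis, let PSP continue through all its rounds even after its stopping rule is met. Let $G_i$ be the event that, in each round $j\le i$, all empirical means in $\HC_j$ are within $r_j$ of the true means. Each batch is independent of the family that enters its round, so Theorem~\ref{thm:emd} gives $\Prob(G_n)\ge1-\delta$.

On $G_i$, we have $r_i\ge0$, and after round $i$ every $h\in\HC_i$ satisfies $a_h\le\mu(h)\le b_h\le a_h+2r_i$. Consequently all optimal codecs survive, and any returned codec is $\epsilon$-optimal. So PSP is valid. Moreover, on $G_i$,
\begin{equation}\label{eq:survivors}
\Delta(h)\le4r_i\quad\text{for all }h\in\HC_{i+1}\enspace,
\end{equation}
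because $\mu(h)-2r_i\le a_h\le b_{h^*}\le\mu^*+2r_i$. Finally, on $G_i$ the stopping rule is met if $r_i\le\epsilon/2$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:psp}]
Fix $\D$ and a regular schedule, and write $M=M(\D)$. Since $\epsilon\le L^{-1/2}$,
\[
4\sqrt L/\epsilon^2\le M\le6B(\D)\sqrt L\enspace.
\]
Define
\[
z_i\doteq\E[r_i\bm1_{G_i}]/\epsilon,\qquad\theta_i\doteq625\sqrt{M/m_i}\enspace.
\]
Regularity gives $\ln(2n/\delta)\le M\epsilon^2/4$, so $m_i^{-1/2}\le\eta_i\le\theta_i\epsilon/2$.

We bound $z_i$ in two ways. Each alternating average in the EMD is centered and sub-Gaussian with variance proxy $1/(4m_i)$. The expected maximum of their absolute values over $\HC$ is thus at most $\sqrt{\ln(2N)/(2m_i)}\le\sqrt{L/m_i}$. Since $2\sqrt{L/M}\le\epsilon L^{1/4}$, this gives
\begin{equation}\label{eq:start}
z_i\le\theta_iL^{1/4}\enspace.
\end{equation}

Next suppose $i\ge2$ and $m_i\ge2M$. Let $\hat\mu'$ and $\hat\mu''$ be the means over the even and odd halves of $S_i$, with relative deviations $R'$ and $R''$. Then $2\emd(\HC_i,S_i)=\max_{h\in\HC_i}(\hat\mu'-\hat\mu'')(h)$. By \eqref{eq:survivors}, on $G_{i-1}$,
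\[
r_i\le(R'+R'')(4r_{i-1}+\epsilon)+\abs{(\hat\mu'-\hat\mu'')(h^*)}+\eta_i\enspace.
\]
The right side is nonnegative on $G_{i-1}\supseteq G_i$, and $S_i$ is independent of the earlier rounds. Theorem~\ref{thm:instance} gives $\E(R'+R'')\le110\sqrt{2M/m_i}\le\theta_i/4$. The middle term has mean at most $m_i^{-1/2}$. Therefore
\begin{equation}\label{eq:recur}
z_i\le\theta_i(z_{i-1}+2)\enspace.
\end{equation}

Let $i_0$ be the first round with $\theta_{i_0}\le1/80$. For both kinds of schedule, $m_{i_0}\le CM$. Suppose that a round $i\ge i_0$ satisfies
\begin{equation}\label{eq:product}
\prod_{j=i_0+1}^{i}\theta_j\le L^{-1/4}\enspace.
\end{equation}
Starting from \eqref{eq:start} at $i_0$ and iterating \eqref{eq:recur}, we get $z_i\le\theta_{i_0}+4\theta_i\le1/16$. By Markov's inequality, PSP has returned by round $i$ with probability at least $1-\delta-2z_i>3/4$.

For a doubling schedule, $\theta_{i_0+k}\le2^{-k/2}$. The product over $K$ rounds is at most $2^{-K^2/4}$, so \eqref{eq:product} holds at $i=i_0+\lceil\sqrt{\log_2L}\,\rceil$. The cost is at most $2m_i\le CM2^{\sqrt{\log_2L}}$.

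For a repeated schedule, \eqref{eq:product} holds at the last round of size $m_{i_0}$. The cost is at most $CM\log L$.

These rounds occur within the schedule when $N_0$ is large. Indeed, $B(\D)\le CL/\epsilon^2$, so their sizes are at most $CL^{3/2}2^{\sqrt{\log_2L}}/\epsilon^2\le L^2/\epsilon^2$. Both claims now follow from $M\le6B(\D)\sqrt L$.
\end{proof}

\subsection{Lower Bounds for PSP}\label{app:psp-lower}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:psp}]
We construct the distribution, bound its benchmark, and then follow the pruning from round to round.

\emph{The distribution.} Put
\[
d=\lfloor L/2\rfloor,\qquad\lambda=\frac{\epsilon d^{1/4}}2\le\frac12,\qquad m_c=\frac d{4\lambda^2}=\frac{\sqrt d}{\epsilon^2}\enspace.
\]
Draw $(\kappa,\sigma)$ uniformly from $\{1,\dots,d\}\times\{\pm1\}$. For each $s\in\{\pm1\}^d$ and each \emph{scale} $t\in\{1,2^{-1},\dots,2^{1-d}\}$, include the codec
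\[
h_{t,s}=\frac12+\frac t4\,(\lambda+\sigma s_\kappa)\in[0,1]\enspace.
\]
Give all remaining codecs the constant loss $1/2$. There are at least two of these, since $d2^d+2\le4^d\le N$. They are optimal, because $\mu(h_{t,s})=1/2+t\lambda/4$.

The distribution is supported on $2d$ vectors. Under any distribution on them within $\ell_1$ distance $\lambda$, the mean of $\sigma s_\kappa$ is at least $-\lambda$, so the constant codecs remain optimal. Lemma~\ref{lem:certify} gives
\begin{equation}\label{eq:easy}
B(\D)\le C(\sqrt d/\lambda^2+\epsilon^{-2})\le C/\epsilon^2\enspace.
\end{equation}

\emph{One batch.} For the samples $(\kappa_k,\sigma_k)$ of batch $i$, define
\[
U_i=\frac1{m_i}\sum_{q=1}^d\Big|\sum_{k:\kappa_k=q}\sigma_k\Big|,
\qquad
U_i'=\frac1{m_i}\sum_{q=1}^d\Big|\sum_{k:\kappa_k=q}(-1)^k\sigma_k\Big|\enspace.
\]
The codecs of scale $t$ have EMD $tU_i'/4$, and their largest empirical mean is $1/2+t(\lambda+U_i)/4$. The variables $U_i$ and $U_i'$ have the same law. Call their mean $u_i$.

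Each inner sum $X$ has $\E X^2=m_i/d$ and $\E X^4\le m_i/d+3(m_i/d)^2$. H\"older's inequality gives $\E\abs X\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}$, so
\[
u_i\ge(1+3m_i/d)^{-1/2}\ge\tfrac12\min\{1,\sqrt{d/m_i}\}\enspace.
\]
Since $\lambda\le1/2$, it follows that
\begin{equation}\label{eq:step}
2^{-k_i}\le\min\{1,u_i/\lambda\},
\qquad\text{where }k_i\doteq\max\big\{0,\lceil\tfrac12\log_2(m_i/m_c)\rceil\big\}\enspace.
\end{equation}

Changing one sample changes $U_i$ and $U_i'$ by at most $2/m_i$. By McDiarmid's inequality, each of
\[
U_i\le u_i+\tfrac23\eta_i,\qquad U_i'\ge u_i-\tfrac23\eta_i
\]
fails with probability at most $\delta/(2n)$. We work on the event that all of these hold, together with the event $G_n$ of Appendix~\ref{app:psp-upper}. It has probability at least $1-2\delta=4/5$. On this event every upper endpoint $b_h$ is at least $1/2$, so no codec with $a_h\le1/2$ is pruned.

\emph{The pruning.} Set $t_1=1$ and $t_{i+1}=2^{-k_i}t_i$. Consider the rounds $i$ with $t_{i+1}\ge2\epsilon/\lambda=4d^{-1/4}$. For these rounds, $t_i$ is one of our scales. We show by induction that $r_i>\epsilon$, and that every codec of scale at most $t_{i+1}$ survives round $i$ with $a_h\le1/2$.

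All codecs of scale at most $t_i$ enter round $i$ with $a_h\le1/2$, by initialization or by the previous step. Hence
\[
r_i\ge\tfrac12t_iU_i'+\eta_i\ge\tfrac12t_iu_i+\tfrac23\eta_i\enspace.
\]
By \eqref{eq:step}, $t_iu_i\ge\lambda t_{i+1}\ge2\epsilon$, so $r_i>\epsilon$. For $t\le t_{i+1}$, \eqref{eq:step} also gives $t(\lambda+u_i)\le2t_iu_i$. Therefore
\[
\hat\mu(h_{t,s})-r_i\le\frac12+\frac{t(\lambda+u_i)}4+\frac{\eta_i}6-\frac{t_iu_i}2-\frac{2\eta_i}3\le\frac12\enspace,
\]
which completes the induction.

PSP does not stop in any of these rounds. At least two constant codecs survive, and their lower endpoint is $\max\{0,1/2-\min_{j\le i}r_j\}<1/2-\epsilon$, while $b_{\hat h}\ge1/2$. So on our event, PSP can return in round $i$ only if $t_{i+1}<4d^{-1/4}$, that is,
\begin{equation}\label{eq:necessary}
\sum_{j=1}^ik_j>\frac14\log_2d-2\enspace.
\end{equation}

\emph{The number of samples.} If $k_j\ge1$, then $m_j/m_c>4^{k_j-1}\ge k_j$. For any schedule and large $N_0$, \eqref{eq:necessary} therefore gives
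\[
\sum_{j=1}^im_j\ge m_c\Big(\frac14\log_2d-2\Big)\ge\frac{c\sqrt L\log L}{\epsilon^2}\enspace.
\]
For a doubling schedule, put $y=\log_2(m_i/m_c)$, which is positive by \eqref{eq:necessary}. The positive values of $\log_2(m_j/m_c)$ with $j\le i$ are among $y,y-1,\dots$. There are at most $y+1$ of them, and their sum is at most $(y+1)^2/2$. Thus
\[
\sum_{j=1}^ik_j\le(y+1)+\frac{(y+1)^2}4\le\frac{(y+3)^2}4\enspace.
\]
By \eqref{eq:necessary}, $y\ge\sqrt{\log_2d-8}-3\ge\sqrt{\log_2L}-4$ for large $N_0$. Hence
\[
m_i=2^ym_c\ge\frac{c\sqrt L\,2^{\sqrt{\log_2L}}}{\epsilon^2}\enspace.
\]
In either case, PSP returns with fewer samples with probability at most $1/5$, so these are lower bounds on its cost. Dividing by \eqref{eq:easy} completes the proof.
\end{proof}

\end{document}
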